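\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{A Sharp Sample-Size Threshold for Bivariate Causal Discovery\\ with Unknown Label Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification with optimal label permutation (COLP) makes the causal direction between two unordered categorical variables generically identifiable. We determine how many observations this takes when the numbers of categories $S$ and $L$ both grow, at arbitrary relative rates. We assume no confounding, bounded coefficients, and marginals within a constant factor of uniform. The link is either probit, or logit with the distribution of the coefficients bounded away from the uniform distributions. Let $r\in(0,1)$ be a lower bound on a spectral measure of dependence, which is the maximal correlation when the marginals are uniform. With $(1+\varepsilon)\sqrt{SL}/r^2$ observations, a polynomial-time rule finds the direction with probability tending to one. With $(1-\varepsilon)\sqrt{SL}/r^2$ observations, no rule asymptotically beats a coin flip in the worst case, provided the constant bounding the class is large enough. The rule does not search over permutations, and it succeeds even when almost all categories of one variable are never observed. It rests on a new identifiability theorem: under these assumptions, the marginal and pairwise co-occurrence probabilities of one variable reveal whether that variable is the cause or the effect.
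\end{abstract}

\section{Introduction}

Occupations, diagnoses and products are variables with many categories and no given order. Causal discovery for such variables cannot use the numerical values of the labels. The COLP model of \citet{ni2022colp} assumes instead that the effect follows an ordinal regression on the cause after an unknown permutation of its labels. That paper gives generic identifiability and consistency for a table of fixed size. It fits the model by enumerating permutations, or by a greedy search without a global guarantee, and it studies growing numbers of categories by simulation. This leaves open how much data the unknown permutation costs, and whether the direction can be found efficiently.

Other identifiable models for categorical data use a known ordering \citep{ni2022ocd,mishra2026}, a hidden compact representation \citep{cai2018}, or low-entropy noise \citep{compton2020}; see \citet{ni2026} for a review. Most of this theory concerns the population distribution. The closest sample-size result we know is that of \citet{compton2020}, who show that order $L^2\log L$ observations suffice in their random entropic model on an $L\times L$ table.

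In this paper, we find the exact minimax threshold for COLP on an $S\times L$ table as $\min(S,L)\to\infty$. The coefficients are bounded, the marginals are comparable to uniform, and the dependence is at least $r$. The link is probit, or logit with one family of coefficient distributions excluded. When the bounds defining the class are wide enough, the best worst-case accuracy jumps from $1/2$ to $1$ at
\[
n=\sqrt{SL}/r^2,
\]
and a polynomial-time rule attains the threshold. At this sample size almost every cell of the table is empty. If $S/L\to\infty$, almost every row is empty too.

The threshold has the form of the Kesten--Stigum bound in community detection \citep{massoulie2014,mossel2015}. The scale $\sqrt{SL}$ is known from bipartite block models and long matrices \citep{florescu2016,stephan2024}. We borrow path counting and second-moment arguments from this literature; see also \citet{hopkins2017}. The closest algorithm is that of \citet{abbe2023}. They combine spectral scores with weighted star counts on held-out edges, and estimate the part of a constant-degree graphon whose eigenvalues exceed the Kesten--Stigum bound. These results do not orient an edge. Two tables with opposite causal directions can have the same singular values, and only one nontrivial singular value need exceed the bound. Moreover, in a sufficiently long table no row is observed three times. We therefore prove that single observations and pairs already determine the direction, and we use total positivity to recover the required information from one noisy singular vector.

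\section{Proposed Method}

Section \ref{sec:model} defines the model class. Section \ref{sec:id} gives the identifiability theorem, and Section \ref{sec:thr} gives the algorithm and the threshold. The proofs follow the references.

\subsection{COLP with Many Categories}\label{sec:model}

Let $X\in\{1,\dots,S\}$ and $Y\in\{1,\dots,L\}$, named so that $S\ge L$. Their joint table is $P$, with marginals $\omega_s$ and $\rho_\ell$. There is no confounder. The two causal hypotheses are
\begin{align*}
M_0\ (X\to Y):\quad &P(s,\ell)=\omega_s\{F(\gamma_{\sigma(\ell)}-\beta_s)-F(\gamma_{\sigma(\ell)-1}-\beta_s)\},\\
M_1\ (Y\to X):\quad &P(s,\ell)=\rho_\ell\{F(\eta_{\pi(s)}-\alpha_\ell)-F(\eta_{\pi(s)-1}-\alpha_\ell)\}.
\end{align*}
The thresholds increase from $-\infty$ to $\infty$, and $\sigma,\pi$ are unknown permutations. We fix $B>1$ and assume that all coefficients $\beta_s,\alpha_\ell$ lie in $[-B,B]$ and that all $S\omega_s$ and $L\rho_\ell$ lie in $[1/B,B]$.

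The link $F$ is known. We assume that its density $f$ is positive and strictly log-concave, and that
\begin{equation}\label{eq:link}
\int \frac{f^*(t)^2}{f_*(t)}\,dt<\infty,\qquad\text{where } f^*(t)=\max_{|\beta|\le B}f(t-\beta),\quad f_*(t)=\min_{|\beta|\le B}f(t-\beta).
\end{equation}
The probit and logit links qualify. The \emph{coefficient law} $\mu$ is the distribution of $\beta_X$ under $M_0$ and of $\alpha_Y$ under $M_1$. We work in any one of three settings:
\begin{enumerate}
\item[(a)] $F$ is probit.
\item[(b)] $F$ is logit, and $\mu$ is at $1$-Wasserstein distance at least $1/B$ from every uniform distribution on an interval.
\item[(c)] $F$ is any link as above, and the coefficients take at most $B$ distinct values.
\end{enumerate}
Setting (a) has no genericity condition. Setting (c) is a COLP model with a hidden compact representation.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $SL\,P^TP$. We measure dependence by
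\[
\kappa(P)=\big(\lambda_2/\sqrt{\lambda_1}\big)^{1/2}.
\]
For uniform marginals, $\lambda_1=1$ and $\kappa(P)$ is the maximal correlation of $X$ and $Y$. Fix $r\in(0,1)$. Let $\cP_i$ be the set of tables that follow $M_i$, satisfy the conditions of the chosen setting, and have $\kappa(P)\ge r$. A rule sees $n$ independent observations from $P$. Its \emph{worst-case error} is
\[
\max_{i\in\{0,1\}}\ \sup_{P\in\cP_i}\ \Pr{}_P(\text{the rule does not return }M_i).
\]

\subsection{Identifiability from Co-occurrence}\label{sec:id}

Define
\[
b(\ell)=L\rho_\ell,\qquad Q(\ell,\ell')=SL^2\sum_sP(s,\ell)P(s,\ell').
\]
Up to scale, $Q(\ell,\ell')$ is the probability that two observations have $Y$-values $\ell$ and $\ell'$ and share their $X$-value. We view $Q$ as the operator $(Qv)(\ell)=L^{-1}\sum_{\ell'}Q(\ell,\ell')v(\ell')$, whose eigenvalues are the $\lambda_j$.

As $L\to\infty$, the pair $(b,Q)$ has subsequential limits of two types. In both, a category of $Y$ is a random pair $(b,\theta)$, consisting of a weight $b\in[1/B,B]$ of mean one and a real position $\theta$. The kernel is
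\[
Q\big((b,\theta),(b',\theta')\big)=bb'\langle k_\theta,k_{\theta'}\rangle .
\]
The coefficient law $\mu$ is supported in $[-B,B]$ and is not a point mass. Put $h=f*\mu$.
\begin{itemize}
\item \emph{Effect type.} The $b$-weighted law of $\theta$ has density $h$, and $k_\theta=f(\theta-\cdot)/h(\theta)\in L^2(\tilde\mu)$ for some measure $\mu/B\le\tilde\mu\le B\mu$.
\item \emph{Cause type.} The $b$-weighted law of $\theta$ is $\mu$, and $k_\theta=f(\cdot-\theta)\in L^2(q(\eta)\,d\eta)$ for some function $1/(Bh)\le q\le B/h$.
\end{itemize}
Two such models are \emph{equivalent} if their categories can be coupled so that the weights agree almost surely, and the kernels agree almost surely on two independent draws. This is the limiting form of equality up to relabeling.

\begin{Thm}\label{thm:id}
Suppose that an effect-type model and a cause-type model with link $F$ are equivalent. Then (i) both coefficient laws have infinite support; (ii) $F$ is not probit; and (iii) if $F$ is logit, both coefficient laws are uniform on intervals.
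\end{Thm}

The exception in (iii) does occur. If $\beta$ is uniform and $e$ is independent logistic noise, then $(\beta,\beta+e)$ has the Frank copula, which is symmetric. \citet{zhang2009} classify reversible continuous post-nonlinear models using the full joint density. Theorem \ref{thm:id} uses only $b$ and $Q$, from which $X$ has been summed out.

\subsection{Causal Discovery at the Threshold}\label{sec:thr}

The kernel $Q$ cannot be estimated entry by entry, because only $O(L)$ pairs of observations share an $X$-value. Algorithm \ref{alg} first computes a bounded number of \emph{scores} $z_1,\dots,z_R:\{1,\dots,L\}\to[-1,1]$. One of them has a small but nonvanishing correlation with the second eigenvector of $Q$.

A \emph{tree function} is an expression built from $1,b,z_1,\dots,z_R$ by pointwise products and applications of $Q$. An example is $b\cdot(Qz_1)^2$. Its average over the categories is a \emph{tree moment}. Tree moments can be estimated from fresh observations. In a limiting COLP model, the ratio of the two leading eigenfunctions is strictly monotone in $\theta$. We show that, as a result, the tree moments determine $(b,Q)$ up to equivalence. Theorem \ref{thm:id} then gives the direction.

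\begin{algorithm}[ht]
\caption{Causal direction from co-occurrence}\label{alg}
\begin{algorithmic}[1]
\STATE Draw four disjoint batches with independent Poisson sizes. The first has mean $(1+\varepsilon/2)\sqrt{SL}/r^2$, and the others have mean $(\varepsilon/8)\sqrt{SL}/r^2$. Let $N_1,\dots,N_4$ be their count tables.
\STATE Set $k=\lceil(\log\log L)^2\rceil$. Let $A(\ell,\ell')$ count the sequences of $2k$ distinct observations in batch 1 that start at $Y=\ell$, end at $Y=\ell'$, and whose consecutive terms share alternately their $X$-value and their $Y$-value, beginning with $X$.
\STATE Let the columns of $U$ be orthonormal eigenvectors for the $\lfloor L/\log^5L\rfloor$ largest eigenvalues of $A$. Set to zero each row of $U$ whose squared norm exceeds $\log^{-4}L$.
\STATE Let $v_1,\dots,v_R$ be the leading left singular vectors of $U^TN_2^TN_3U$. Let $z_j$ be $\sqrt L\,Uv_j/T$, clipped to $[-1,1]$.
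\STATE Estimate a fixed finite list of tree moments from batch 4. Return $M_0$ if the estimate is closer to a fixed finite set $\widehat\Lambda_0$ than to a fixed finite set $\widehat\Lambda_1$, and return $M_1$ otherwise.
\end{algorithmic}
\end{algorithm}

The constants $R$ and $T$, the list of moments, and the sets $\widehat\Lambda_i$ are chosen in the proof. They depend only on the setting and on $F,B,r,\varepsilon$.

\begin{Thm}\label{thm:main}
Fix one of the settings (a)--(c) and $\varepsilon\in(0,1)$. Let $L\to\infty$, with $S\ge L$ arbitrary.
\begin{enumerate}
\item[(i)] If $n\ge(1+\varepsilon)\sqrt{SL}/r^2$, then Algorithm \ref{alg} can be run in time polynomial in $n$, and its worst-case error tends to $0$.
\item[(ii)] Suppose that $F$ is probit or logit and that $B$ exceeds a constant $B_0(F,r)$. If $n\le(1-\varepsilon)\sqrt{SL}/r^2$, then every rule has worst-case error at least $1/2-o(1)$.
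\end{enumerate}
\end{Thm}

Part (ii) places no limit on computation, so it also applies to exhaustive maximum likelihood. The next result shows that, for the probit link, the unknown ordering is responsible for the scale $\sqrt{SL}$.

\begin{Thm}\label{thm:ord}
In setting (a), suppose that the rule is given an ordering of the categories of $X$ that is correct whenever $X$ is the effect. If $L\to\infty$ and $n/\sqrt L\to\infty$, then some rule has worst-case error tending to $0$.
\end{Thm}

The ordinal model of \citet{ni2022ocd} supplies such an ordering. Under the assumptions of Theorems \ref{thm:main}(ii) and \ref{thm:ord}, passing from ordinal to unordered data therefore multiplies the required sample size by at least order $\sqrt S$.

\section{Conclusion}

For the classes above, the causal direction can be found efficiently as soon as it can be found at all, in the minimax sense. The result has three limitations. First, the last step of the algorithm comes from a compactness argument. We give no convergence rate and make no claim about small tables. Second, the threshold is a worst-case statement, and particular tables may need fewer observations. Third, we do not cover confounding, unbounded coefficients, or heavy-tailed category frequencies. Whether the original likelihood comparison attains the threshold remains open.

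\section*{Proof of Theorem 1}

Write $t,k_t,\mu,h$ for the effect-type model and $\alpha,k'_\alpha,\mu'$ for the cause-type model.

\paragraph{Part (i).}
Strict log-concavity gives
\begin{equation}\label{eq:tp}
f(t-\beta)f(t'-\beta')>f(t-\beta')f(t'-\beta)\qquad(t<t',\ \beta<\beta').
\end{equation}
Hence the $k_t$ are distinct. The $k'_\alpha$ are linearly independent, as one sees by taking Fourier transforms. Both families are continuous in norm, the second by \eqref{eq:link} and dominated convergence.

Let $\Gamma\subset\R\times[-B,B]$ be the support of the coupled pair $(t,\alpha)$. By continuity, $\langle k_t,k_{t'}\rangle=\langle k'_\alpha,k'_{\alpha'}\rangle$ on $\Gamma\times\Gamma$. So $k_t\mapsto k'_\alpha$ extends to a linear isometry of the closed spans, and $\Gamma$ is the graph of an injective function $\alpha(t)$. Its domain is closed and has full Lebesgue measure, so it is $\R$. The function is bounded and has a closed graph, so it is continuous.

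Since the weights agree, $\mu'$ is the image of $h(t)\,dt$ under $\alpha$, and has infinite support. The spans are infinite-dimensional, so $\mu$ has infinite support too.

\paragraph{Part (ii).}
For the probit link, put $D(x)=\int e^{x\beta-\beta^2}\tilde\mu(d\beta)$. Since $\tilde\mu$ is not a point mass,
\[
\frac{\langle k_t,k_{-t}\rangle^2}{\|k_t\|^2\|k_{-t}\|^2}=\frac{D(0)^2}{D(2t)D(-2t)}\to0\qquad(t\to\infty).
\]
The same ratio for $k'_\alpha,k'_{\alpha'}$ is positive and continuous on $[-B,B]^2$, so it is bounded below. This contradicts the isometry.

\paragraph{Part (iii), Step 1: a common form.}
For a finite measure $m$ with infinite compact support in $\R$, and complex $x$ outside that support, let $u^m_x\in L^2(m)$ be the function $v\mapsto(x-v)^{-2}$.

With $x=e^t$, the logistic density is $f(t-\beta)=xe^\beta(x+e^\beta)^{-2}$. Thus, up to an isometry,
\[
k_t=\frac{x}{h(t)}\,u_x^{m_0},
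\]
where $m_0$ is the image of $e^{2\beta}\tilde\mu(d\beta)$ under $\beta\mapsto-e^\beta$.

Translate $\alpha$ and $\eta$ so that $\alpha(0)=0$. With $y=1/(1-e^\alpha)$ and $v=1/(1+e^\eta)$, we have $f(\eta-\alpha)=y(y-1)v(1-v)(y-v)^{-2}$. Also $|d\eta|=dv/\{v(1-v)\}$, and $q$ is comparable to $1/\{v(1-v)\}$. So for $\alpha\neq0$, up to an isometry,
\[
k'_\alpha=y(y-1)\,u_y^{m_1},
\]
where $m_1$ lives on $[0,1]$ and has a density between two positive constants.

\paragraph{Step 2: $y$ is a M\"obius function of $x$.}
Write $[u]$ for the complex line through $u$, and call a line real if it is invariant under conjugation. On an infinite set, $u_x^m$ is proportional neither to $\partial_xu_x^m$ nor to $u^m_{x'}$ for $x'\ne x$. So $x\mapsto[u^m_x]$ is an injective holomorphic immersion, and $[u_x^m]$ is real exactly when $x$ is. Furthermore,
\begin{equation}\label{eq:proper}
\text{if $x_j\to x_*\in\R\cup\{\infty\}$ and $[u^m_{x_j}]$ converges, then its limit is real.}
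\end{equation}
For $x_*=\infty$ the limit is $[1]$. Otherwise, suppose $c_ju^m_{x_j}\to g\ne0$. The $c_j$ are bounded, so along a subsequence $c_j\to c$, and $g(v)=c(x_*-v)^{-2}$ almost everywhere off $x_*$. This proves \eqref{eq:proper} unless $x_*$ is an atom. At an atom, $c_j(x_j-x_*)^{-2}$ is bounded. Then $c=0$ and $g$ is a multiple of the indicator of $x_*$, so its line is again real.

By the identity theorem, the two complexified closed spans contain all the $u_x^{m_0}$ and all the $u_y^{m_1}$, respectively. Identify the spans by the isometry, which commutes with conjugation. Suppose that $[u^{m_0}_{x_j}]=[u^{m_1}_{y_j}]$, where $x_j\to x_*$, $x_j\ne x_*$, $y_j\to y_*$, and both limits are finite and off the supports. Some ratio of bounded linear functionals is a local coordinate on the second curve at $y_*$. Applying it to the first curve gives a holomorphic function $y(x)$ near $x_*$ with $y(x_j)=y_j$ for large $j$. By the identity theorem,
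\begin{equation}\label{eq:match}
[u^{m_0}_x]=[u^{m_1}_{y(x)}]\quad\text{near }x_*.
\end{equation}

Apply this first at a real $x_*>1$. It shows that the open set of points in the upper half-plane near which \eqref{eq:match} holds is nonempty. This set is also relatively closed, because by \eqref{eq:proper} the values $y(x_j)$ cannot approach $\R\cup\{\infty\}$ while $x_j$ approaches a nonreal point. By injectivity, the local functions agree. So $y(x)$ extends to an injective holomorphic map from the upper half-plane into the upper or lower half-plane. The same argument with the curves exchanged shows that it is onto. It is therefore a real M\"obius map, with its pole at $x=1$.

Such a map satisfies $(y(x)-y(v))^2=y'(x)y'(v)(x-v)^2$. Hence, up to an isometry,
\begin{equation}\label{eq:m2}
k_t=\frac{|dy/dt|}{h(t)}\,u_y^{m_2},
\end{equation}
where $m_2$ is the image of $y'(v)^2m_0(dv)$ under the map. Its support is compact because the pole is off the support of $m_0$.

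\paragraph{Step 3: $m_2$ is proportional to $m_1$.}
Normalize both measures to mass one. For either measure, put $I_j(y)=\int(y-v)^{-j}dm(v)$ and $J=I_1/I_2$. For real $y,y'$ of large modulus, the isometry gives
\[
\langle u_y^{m_2},u_{y'}^{m_2}\rangle=e(y)e(y')\langle u_y^{m_1},u_{y'}^{m_1}\rangle,\qquad e(y)=\frac{\|u_y^{m_2}\|}{\|u_y^{m_1}\|}=1+\frac{e_1}{y}+O(y^{-2}).
\]
As $y'\to\infty$, we have $y'^2\langle u_y,u_{y'}\rangle=I_2(y)\{1+2(y-J(y))/y'+O(y'^{-2})\}$. Comparing the first two terms gives
\begin{equation}\label{eq:J}
(I_2^2/I_4)^{m_2}=(I_2^2/I_4)^{m_1},\qquad J^{m_2}=J^{m_1}+c
\end{equation}
for a constant $c$. By analyticity, these identities hold to the right and to the left of both supports.

Suppose that $p=\max\operatorname{supp}m_2>1$. Then $J=J^{m_1}+c$ is analytic at $p$, and $J(p)\ge0$. By the Cauchy--Schwarz inequality, $J'(p)=(2I_1I_3/I_2^2)^{m_1}(p)-1>1$. The Stieltjes transform $G=I_1^{m_2}$ satisfies $G'/G=-1/J$ on $(p,\infty)$.
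\begin{itemize}
\item If $J(p)>0$, then $G$ continues analytically across $p$ with real values. By Stieltjes inversion, $m_2$ has no mass near $p$, a contradiction.
\item If $J(p)=0$, then $G$ is $(y-p)^{-a}$ times a nonvanishing analytic function, where $a=1/J'(p)\in(0,1)$. Then $(I_2^2/I_4)^{m_2}=6G'^2/|G'''|$ has order $(y-p)^{1-a}$ and tends to $0$. This contradicts \eqref{eq:J}, since the ratio for $m_1$ is positive at $p$.
\end{itemize}
Thus $p\le1$, and $J^{m_2}>0$ on $(1,\infty)$. The bounds on the density of $m_1$ give $J^{m_1}(y)\to0$ as $y\downarrow1$, so $c\ge0$. The mirror argument at the left endpoint gives $c\le0$. Hence the two Stieltjes transforms have the same logarithmic derivative, and $m_2=m_1$.

\paragraph{Step 4: the coefficient laws.}
Comparing the norm of \eqref{eq:m2} with that of $k'_\alpha$ now gives
\[
h(t)\propto\frac{|dy/dt|}{y(y-1)}=|\alpha'(t)|.
\]
So $\mu'$ is uniform. Also, $e^{\alpha}$ is a M\"obius function of $x$ that is bounded away from $0$ and $\infty$ on $(0,\infty)$. It is therefore a multiple of $(x+e^{c_1})/(x+e^{c_2})$ for some $c_1\neq c_2$. Then $h(t)\propto|F(t-c_1)-F(t-c_2)|$, so $h$ is the convolution of $f$ with a uniform law. The Fourier transform of $f$ has no zeros, so $\mu$ is that law. \qed

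\section*{Proof of Theorem 2(i)}

Constants $c,C>0$ depend only on $F,B,r,\varepsilon$. All limits are uniform over $S\ge L$ and $P\in\cP_0\cup\cP_1$. We write $|\cdot|$ for the Euclidean norm. The four batches fit in the sample with probability tending to one, so we may treat all their cell counts as independent Poisson variables.

\subsection*{Step 1: Bounds and counting}

Let $K=SL\,P$ and $h=f*\mu\ge f_*$. Under $M_0$, Jensen's inequality on each threshold interval gives $L^{-1}\sum_\ell K(s,\ell)^2\le B^3\int f^{*2}/f_*$. Moreover, $Q(\ell,\cdot)=S^{-1}\sum_sK(s,\ell)K(s,\cdot)$ is a combination of rows of $K$ with total weight $b(\ell)\le B$. Under $M_1$, the same argument gives $S^{-1}\sum_sK(s,\ell)^2\le C$, so $Q\le C$. In both cases,
\begin{equation}\label{eq:row}
L^{-1}\sum_{\ell'}Q(\ell,\ell')^2\le C\quad\text{for every }\ell.
\end{equation}
Since $\lambda_1\ge S\sum_s\omega_s^2\ge1$, we have $\lambda_2\ge r^2$. Fix an eigenvector $\psi$ for $\lambda_2$ with $|\psi|^2=L$. By \eqref{eq:row}, its entries are bounded by $C$.

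Let $G=\tau\sqrt{SL}\,P$ be the mean table of a batch, where $\tau$ is a constant. Its row sums are at most $C\sqrt{L/S}$, and its column sums are at most $C\sqrt{S/L}$. By \eqref{eq:row}, the entries of $G^TG=\tau^2Q/L$ are at most $CL^{-1/2}$. So the entries of $G$ are at most $CL^{-1/4}$.

A \emph{pattern} $H$ is a bipartite multigraph with $X$-vertices and $Y$-vertices. Let $Z_H$ count the ways of assigning categories to its vertices and distinct observations to its edges, so that each observation has the categories of its endpoints. Different vertices may receive the same category. The Poisson factorial moments give
\[
\E Z_H=\sum_{\text{category assignments}}\ \prod_{\text{edges}}G(s,\ell).
\]
We also use weighted counts, with bounded functions of the categories attached to vertices.

\begin{Lem}\label{lem:count}
Let $H$ be connected, with $e$ edges and $j$ $X$-vertices of degree one. Then $\E Z_H\le C^eL(S/L)^{j/2}$. If $j=0$ and $H$ is not a tree, then $\E Z_H\le C^eL^{3/4}$.
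\end{Lem}

\begin{proof}
Start at a $Y$-vertex. Reveal the $X$-vertices one at a time, each with all its neighbors, so that each has an edge to a previously revealed $Y$-vertex. Call such edges old. Sum out the $X$-vertices and their new neighbors in reverse order. At each $X$-vertex, one old edge contributes a column sum, and every other edge contributes at most a row sum. A vertex of degree $d\ge2$ thus contributes at most $C^d$, and a vertex of degree one at most $C\sqrt{S/L}$. The starting vertex contributes $L$.

If $H$ is not a tree, some $X$-vertex has two old edges or has parallel edges to a new neighbor. In the first case, bound the sum over the two old edges by an entry of $G^TG$. In the second, bound one parallel edge by $CL^{-1/4}$, after which at least two edges remain.
\end{proof}

A product $Z_HZ_{H'}$ is a sum of pattern counts. There is one term for each partial matching between the two edge sets, which records the shared observations. Matched edges are glued together, along with their endpoints. In $\E Z_H^2$, the empty matching contributes $(\E Z_H)^2$. There are at most $(e+1)^e$ other matchings, and each gives a connected pattern with at most $2j$ $X$-vertices of degree one. So for connected $H$,
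\begin{equation}\label{eq:var}
\operatorname{Var}Z_H\le(Ce)^{e}L(S/L)^{j}.
\end{equation}
The same holds for weighted counts. Note that $(Ce)^e=L^{o(1)}$ when $e=O(k)$.

\subsection*{Step 2: A subspace correlated with $\psi$}

Let $G=\E N_1$, and let $a_j=\tau^2\lambda_j$ be the eigenvalues of $G^TG$. Then
\begin{equation}\label{eq:ks}
a_2/\sqrt{a_1}=\tau\kappa(P)^2\ge1+\varepsilon/2 .
\end{equation}
In particular, $a_2>1$. The matrix $A$ is symmetric, and $\E A=(G^TG)^k$. By \eqref{eq:var}, $\psi^TA\psi\ge\frac34La_2^k$ with probability tending to one.

Expand $|A\psi|^2$ over matchings of two paths with a common starting vertex. By Lemma \ref{lem:count}, glued patterns that are not trees contribute at most $L^{3/4+o(1)}$ in expectation. If the glued pattern is a tree, each path remains a simple path in it, because its edges are distinct. The two paths then share exactly an initial segment. A segment of length $2i$ contributes
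\[
a_2^{2(k-i)}\sum_\ell\{(G^TG)^i1\}(\ell)\,\psi(\ell)^2\le CLa_1^ia_2^{2(k-i)} .
\]
A segment of length $2i+1$ contributes
\[
a_2^{2(k-i-1)}\sum_\ell\{(G^TG)^i1\}(\ell)\sum_sG(s,\ell)(G\psi)(s)^2\le CLa_1^ia_2^{2(k-i)},
\]
since the inner sum is at most $C\sqrt{S/L}\cdot L/S\le C$. By \eqref{eq:ks}, these bounds sum to at most $CLa_2^{2k}$. Applying \eqref{eq:var} to each of the $L^{o(1)}$ glued patterns shows that $|A\psi|^2\le CLa_2^{2k}$ with probability tending to one.

In the expansion of $\|A\|_F^2$, the two paths share both endpoints. The glued pattern is a tree only if they coincide. Hence $\E\|A\|_F^2\le La_1^k+L^{3/4+o(1)}$. The expected number of eigenvalues of $A$ that are at least $a_2^k/2$ is therefore at most
\[
4L(1+\varepsilon/2)^{-2k}+L^{3/4+o(1)}=o(L/\log^5L).
\]
So, with probability tending to one, the algorithm retains all their eigenvectors.

The spectral measure of $A/a_2^k$ at $\psi/\sqrt L$ has mean at least $3/4$ and second moment at most $C$. By the Cauchy--Schwarz inequality, it gives $[1/2,\infty)$ mass at least $1/(16C)$. At most $L/\log L$ rows of $U$ are set to zero, and $\psi$ is bounded. Therefore, with probability tending to one,
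\begin{equation}\label{eq:p}
p=U^T\psi/\sqrt L\quad\text{satisfies}\quad|p|^2\ge c_1
\end{equation}
for a constant $c_1>0$. Also, $\|U\|\le1$.

\subsection*{Step 3: Informative scores}

Condition on $U$, and now let $G=\E N_2=\E N_3$. Put $\widehat W=U^TN_2^TN_3U$ and $W=U^TG^TGU$. We use Theorem I of \citet{tropp2016}: for independent centered $d\times d$ random matrices $D_s$,
\[
\Big(\E\big\|\textstyle\sum_sD_s\big\|^2\Big)^{1/2}\le C\sqrt{V\log 2d}+C\log(2d)\big(\E\max_s\|D_s\|^2\big)^{1/2},
\]
where $V$ is the larger of $\|\sum_s\E D_sD_s^T\|$ and $\|\sum_s\E D_s^TD_s\|$.

Let $u_\ell$ be the rows of $U$, written as columns, so that $|u_\ell|^2\le\delta=\log^{-4}L$. Put $\xi_s=\sum_\ell N_2(s,\ell)u_\ell$, define $\xi'_s$ likewise from $N_3$, and let $D_s=\xi_s\xi_s'^T-\E\xi_s\xi_s'^T$. The row totals $d_s,d_s'$ of $N_2,N_3$ are Poisson with mean $m_s\le C\sqrt{L/S}$. We have
\[
\E|\xi'_s|^2\le\delta(m_s+m_s^2),\qquad \E\xi_s\xi_s^T\preceq(1+m_s)\sum_\ell G(s,\ell)u_\ell u_\ell^T .
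\]
Multiplying these bounds and summing over $s$ gives $V\le C\delta$, by the column-sum bound and $\|U\|\le1$.

Next, $\|D_s\|\le\delta(d_sd_s'+m_s^2)$. For $q=\lceil\log L\rceil$ we have $\E d_s^{2q}=m_s\E(d_s+1)^{2q-1}\le m_s(Cq)^{2q}$. Since $\sum_sm_s^2\le CL$,
\[
\E\max_s(d_sd'_s)^2\le\{CL(Cq)^{4q}\}^{1/q}\le C\log^4L .
\]
It follows that $\|\widehat W-W\|\to0$ in probability.

By \eqref{eq:row}, $\|W\|_F\le C$. Also, $W\succeq\tau^2\lambda_2pp^T$. Let $p_\perp$ be the component of $p$ orthogonal to $v_1,\dots,v_R$. The $(R+1)$st singular value of $\widehat W$ is at most $C/\sqrt R+o_P(1)$. Thus
\[
\tau^2r^2|p_\perp|^4\le p_\perp^TWp_\perp\le\{C/\sqrt R+o_P(1)\}|p_\perp|^2 .
\]
Choose the constant $R$ so large that this forces $|p_\perp|^2\le c_1/2$. By \eqref{eq:p}, some $j$ then has $|v_j^Tp|\ge\sqrt{c_1/(2R)}$. Clipping $\sqrt L\,Uv_j$ at $\pm T$ changes its average product with $\psi$ by at most $C/T$. So for a large constant $T$ there is a constant $c_0>0$ such that, with probability tending to one,
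\begin{equation}\label{eq:inf}
\max_{j\le R}|z_j^T\psi|/L\ge c_0 .
\end{equation}
Call scores satisfying \eqref{eq:inf} \emph{informative}.

\subsection*{Step 4: Limits of tables}

We allow a limit model to carry scores $z\in[-1,1]^R$, jointly distributed with $(b,\theta)$. Its tree functions are defined as for a table.

\begin{Lem}\label{lem:limit}
Take a sequence of tables in $\cP_0$ (respectively $\cP_1$) with $L\to\infty$ and with informative scores. Along a subsequence, the coefficient laws and all tree moments converge to those of an effect-type (respectively cause-type) model with scores. In that model, $\theta$ is measurable with respect to the tree functions, up to null sets.
\end{Lem}

\begin{proof}
For $t$ in a threshold interval $I$ of the effect variable, put $\bar w(\beta,t)=\int_If(\cdot-\beta)/\int_Ih$. Pass to a subsequence along which $\mu$ converges weakly. Each interval has $h$-mass at most $B/L$, and $h\ge f_*>0$. So $\bar w(\beta,t)$ converges locally uniformly to the limiting $f(t-\beta)/h(t)$. When $t$ has density $h$, the variables $(f^*/h)^2(t)$ are uniformly integrable along the sequence, by \eqref{eq:link}. Their conditional expectations given $I$ dominate $\sup_\beta\bar w(\beta,t)^2$, which is therefore uniformly integrable too.

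Draw $\ell$ uniformly. Under $M_0$, draw $\theta$ from $h$ restricted to the interval of $\ell$. Then
\[
Q=bb'\int\bar w(\beta,\theta)\bar w(\beta,\theta')\,\tilde\mu(d\beta),\qquad\tilde\mu=\sum_sS\omega_s^2\delta_{\beta_s}.
\]
Under $M_1$, put $\theta=\alpha_\ell$. Then
\[
Q=bb'\int\bar w(\theta,t)\bar w(\theta',t)\,a(t)h(t)\,dt,\qquad a=S\omega_s\text{ on the interval of }s.
\]
Pass to a further subsequence along which $\tilde\mu$ converges weakly, or $a$ converges weak-$*$ in $L^\infty$, and $(b,\theta,z)$ converges in law. By Skorokhod's representation, we may take the last convergence to be almost sure. Uniform integrability gives convergence of $Q$ in $L^2$ to a kernel of the stated type, with $q=a/h$ in the cause case. The eigenvalues converge, so the limit has $\lambda_2\ge r^2$. In particular, the limiting $\mu$ is not a point mass, since $Q$ would then have rank one. By \eqref{eq:row} and induction, each tree function is uniformly bounded and converges in $L^2$.

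We now apply the classical oscillation argument \citep{karlin1968} to the limit. Eigenfunctions with nonzero eigenvalue have the form $\psi_j=b\chi_j(\theta)$. Here $\chi_j$ is an eigenfunction of $\bar Q(\theta,\theta')=\langle k_\theta,k_{\theta'}\rangle$ under the $b^2$-weighted law of $\theta$, and the eigenvalue equation defines it at every $\theta$. The kernel $\bar Q$ is positive. By \eqref{eq:tp} and the Cauchy--Binet formula, its ordered $2\times2$ minors are positive too. These minors form a kernel on ordered pairs, with eigenvalues $\lambda_i\lambda_j$ for $i<j$.

Jentzsch's theorem states that a positive symmetric square-integrable kernel has a simple top eigenvalue with an almost everywhere positive eigenfunction. Applied to both kernels, it gives $\lambda_1>\lambda_2>\lambda_3$ and, after a choice of signs,
\[
\chi_1>0,\qquad\chi_1(\theta)\chi_2(\theta')-\chi_2(\theta)\chi_1(\theta')>0\quad(\theta<\theta').
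\]
The eigenvalue equations extend these inequalities from almost every point to every point. So $\psi_2/\psi_1$ is a strictly increasing function of $\theta$. Since $\lambda_2$ is simple, the vectors $\psi$ converge to $\psi_2$ up to sign, and \eqref{eq:inf} passes to the limit.

Let $\mathcal F$ be the $\sigma$-field generated by the tree functions. Their linear span is an algebra of bounded functions containing $1$, so it is dense in $L^2(\mathcal F)$. It is invariant under the self-adjoint operator $Q$. Hence an eigenfunction with a simple eigenvalue either belongs to $L^2(\mathcal F)$ or is orthogonal to it. But $\psi_1$ is not orthogonal to $1$, and $\psi_2$ is not orthogonal to some $z_j$. So both are $\mathcal F$-measurable, and so is $\theta$.
\end{proof}

\subsection*{Step 5: The decision}

Let $\Lambda_i$ be the set of all limits of the vector of tree moments, along sequences in $\cP_i$ with $L\to\infty$ and informative scores. It is a closed subset of a countable product of compact intervals. We claim that $\Lambda_0\cap\Lambda_1=\emptyset$. The argument follows the description of tree densities by invariant $\sigma$-fields in \citet{grebik2022}.

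In a model from Lemma \ref{lem:limit}, let $\Phi$ be the vector of all tree functions. The tree moments include all mixed moments of $\Phi$, so they determine its law. They also include $\langle g,Qg'\rangle$ for all tree functions $g,g'$. Hence they determine the conditional expectation of $Q$ given the values of $\Phi$ at its two arguments. By Lemma \ref{lem:limit}, this conditional expectation is $Q$ itself. Two such models with equal tree moments can thus be coupled to have the same $\Phi$, and they then have the same $b$ and $Q$. The conditions in (b) and (c) are preserved under weak limits. So Theorem \ref{thm:id} rules out a common point of $\Lambda_0$ and $\Lambda_1$ in all three settings.

By compactness, there is a finite list of moments on which the projections of $\Lambda_0$ and $\Lambda_1$ are at some distance $8\zeta>0$. Let $\widehat\Lambda_i$ be a finite $\zeta$-net of the projection of $\Lambda_i$. For large $L$, the listed moments of every table in $\cP_i$ with informative scores are within $\zeta$ of that projection. Otherwise a subsequence would have a limit outside $\Lambda_i$.

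It remains to estimate these moments. A tree function corresponds to a tree pattern $H$. Each application of $Q$ is an $X$-vertex of degree two, each factor $b$ is an $X$-vertex of degree one, and the scores are vertex weights. Suppose that $H$ has $e$ edges and $j$ $X$-vertices of degree one. Given the scores, the batch-4 statistic
\[
\frac{Z_H}{L\,\tau^e(S/L)^{j/2}}
\]
is unbiased for the tree moment. By \eqref{eq:var}, its variance is $O(1/L)$. With probability tending to one, the estimate is therefore within $3\zeta$ of the correct net and at least $6\zeta$ from the other.

Finally, $A$ can be computed by grouping the observations by category and listing the sequences of each even length up to $2k$. By Lemma \ref{lem:count}, their expected number is $L^{1+o(1)}$. We may stop and guess if there are more than $L^2$. The remaining work consists of two matrix decompositions, matrix products, and counts of finitely many fixed patterns. \qed

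\section*{Proof of Theorem 2(ii)}

\paragraph{Step 1: two tables.}
For each direction, take both marginals uniform. Give coefficient $c$ to half of the cause categories, rounded down, and $-c$ to the rest. Let $p$ be the fraction with coefficient $c$, and put $f_\pm=f(\cdot\mp c)$ and $h=pf_++(1-p)f_-$. Both tables have the form
\[
P(s,\ell)=\frac{1+u_sv_\ell}{SL}.
\]
The vector on the cause side has entries $2(1-p)$ and $-2p$. The vector on the effect side consists of the $h$-averages of $(f_+-f_-)/(2h)$ over the threshold intervals. Both vectors sum to zero and have entries in $[-2,2]$.

Sort these vectors and regard them as step functions on $(0,1)$. They converge in $L^2$ to the quantile functions of a random sign and of $g(T)$, respectively. Here $g=(f_+-f_-)/(f_++f_-)$ is increasing, and $T$ has density $(f_++f_-)/2$. Hence $\kappa(P)\to r_c=\{\E g(T)^2\}^{1/2}$.

The function $r_c$ is continuous, with limits $0$ and $1$ as $c\to0$ and $c\to\infty$. Put $\tau=(1-\varepsilon)/r^2$, and choose $c$ with $r<r_c<(1+r)/2$ and $\tau r_c^2<1$. Such values of $c$ lie in a compact subset of $(0,\infty)$ that depends only on $F$ and $r$. So for $B\ge B_0(F,r)$ and large $L$, the two tables and all their relabelings belong to $\cP_0$ and $\cP_1$, respectively. We may assume $n=\lfloor\tau\sqrt{SL}\rfloor$.

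\paragraph{Step 2: the limiting scores are sub-Gaussian.}
Consider, for a symmetric random variable $W$, the property
\begin{equation}\label{eq:mom}
\E W^{2j}\le(2j-1)!!\,(\E W^2)^j\quad\text{for all }j\ge1.
\end{equation}
It implies $\E e^{xW}\le e^{x^2\E W^2/2}$. It holds for a random sign, for a uniform variable on $(-1,1)$, and for a standard normal variable plus an independent multiple of a random sign.

The property passes from $W$ to $\phi(W)$ when $\phi$ is odd, continuous and increasing, and $\phi(w)/w$ is nonincreasing for $w>0$. To see this, scale $\phi$ so that $\E\phi(W)^2=\E W^2$. There is then a $w_0$ such that $\phi(w)^2-w^2$ is nonnegative for $|w|<w_0$ and nonpositive for $|w|>w_0$. By convexity and monotonicity,
\[
\phi(w)^{2j}-w^{2j}\le j\phi(w)^{2j-2}\{\phi(w)^2-w^2\}\le j\phi(w_0)^{2j-2}\{\phi(w)^2-w^2\}.
\]
The right side has mean zero at $w=W$.

For the probit link, $g(T)=\tanh(cT)$, and we take $W=T$. For the logit link,
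\[
g(T)=\frac{\sinh c\,\sinh T}{1+\cosh c\,\cosh T},\qquad\text{and}\qquad W=\frac{\sinh T}{\cosh T+\cosh c}
\]
is uniform on $(-1,1)$. The ratio $g(T)/W$ decreases in $|T|$. In both cases, $g(T)$ satisfies \eqref{eq:mom}.

\paragraph{Step 3: random permutations.}
Let $w,w'\in\R^m$ be any two of the vectors from Step 1 that have the same length. Let $\xi,\xi'$ be their limiting quantile functions, and let $\pi$ be a uniform random permutation. Put $Z=m^{-1/2}\sum_iw'_iw_{\pi(i)}$ and $\varsigma=\|\xi\|_2\|\xi'\|_2$. The entries are bounded and the limiting variances are positive, so $Z$ converges in law to $N(0,\varsigma^2)$ by the combinatorial central limit theorem \citep{hoeffding1951}. We also claim that, uniformly in real $x$,
\begin{equation}\label{eq:subg}
\E e^{xZ}\le\exp\{x^2(\varsigma^2+o(1))/2\}.
\end{equation}

Take $w$ sorted. Following \citet{hajek1961}, let $\pi$ be the ranks of independent uniform variables $U_1,\dots,U_m$, and put $\bar w_j=\E\,\xi(U_{(j)})$. Then $\bar w_{\pi(i)}=\E\{\xi(U_i)\mid\pi\}$. Jensen's inequality and Step 2 give \eqref{eq:subg} with $\bar w$ in place of $w$.

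Since $\xi$ is bounded and almost everywhere continuous, $d=w-\bar w$ satisfies $|d|^2=o(m)$. The remainder is $m^{-1/2}\sum_jd_jw'_{\pi^{-1}(j)}$. Split it according to the sign of $d_j$. The coordinates of a randomly permuted vector are negatively associated \citep{joagdev1983}. So the moment generating function of each part is at most the product of those of its terms. These terms are centered and bounded by $2|d_j|/\sqrt m$. By Hoeffding's lemma, each part has moment generating function at most $e^{2x^2|d|^2/m}$. H\"older's inequality now gives \eqref{eq:subg}.

\paragraph{Step 4: the two mixtures merge.}
Relabel the rows and columns of the table for $M_i$ uniformly at random, and then draw $n$ observations. Let $\mathcal L_i$ be the likelihood ratio of this mixture with respect to sampling from the uniform table. Write $\E_*$ for expectation under the uniform table. For $i,j\in\{0,1\}$,
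\[
\E_*\mathcal L_i\mathcal L_j=\E\Big(1+\frac{Z_1Z_2}{\sqrt{SL}}\Big)^n,
\]
where $Z_1$ and $Z_2$ are the independent row and column statistics of Step 3. For every choice of $i$ and $j$, their limiting standard deviations satisfy $\varsigma_1\varsigma_2=r_c^2$.

The base of the power is nonnegative, so the integrand is at most $1+e^{\tau Z_1Z_2}$. Choose $q>1$ with $q\tau r_c^2<1$. Apply \eqref{eq:subg} to $Z_1$, and then to $Z_2$ using $e^{x^2/2}=\E e^{xN(0,1)}$. This gives
\[
\E e^{q\tau Z_1Z_2}\le\{1-q^2\tau^2r_c^4-o(1)\}^{-1/2}.
\]
The integrands are therefore uniformly integrable, and
\[
\E_*\mathcal L_i\mathcal L_j\to(1-\tau^2r_c^4)^{-1/2}\quad\text{for all }i,j.
\]
Consequently, $\E_*(\mathcal L_0-\mathcal L_1)^2\to0$. The total variation distance between the two mixtures tends to zero, so the two average errors of any rule sum to $1-o(1)$. \qed

\section*{Proof of Theorem 3}

Fix a small $\delta>0$. Let $E_-$ and $E_+$ be the first and last $\lceil\delta S\rceil$ categories of $X$ in the given ordering, and put
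\[
\Theta=L\sum_\ell P(E_-,\ell)P(E_+,\ell).
\]
For large $L$, both $P(E_-)$ and $P(E_+)$ lie in $[\delta/B,2B\delta]$. The constants below do not depend on $\delta$.

Under $M_0$, $P(Y=\ell\mid X=s)$ is at least the integral of $f_*$ over the interval of $\ell$. By the Cauchy--Schwarz inequality, $\Theta\ge(\int f_*)^2P(E_-)P(E_+)\ge c\delta^2$.

Under $M_1$, the sets $E_-$ and $E_+$ correspond to half-lines $(-\infty,-t')$ and $(t,\infty)$. As $\delta\to0$, we have $t,t'\to\infty$ and $|t-t'|\le C$. Uniformly in $|\alpha|\le B$, the normal tail $1-F(t-\alpha)$ is comparable to $\{1-F(t)\}e^{\alpha t}$, and $F(-t'-\alpha)$ is comparable to $F(-t')e^{-\alpha t}$. Hence
\[
\frac{\Theta}{P(E_-)P(E_+)}\le\frac{C}{\iint e^{t(\alpha-\alpha')}\mu(d\alpha)\mu(d\alpha')}\le\frac{C}{t^2\operatorname{Var}\mu}.
\]
The proof of Lemma \ref{lem:limit} shows, without using the scores, that no limiting $\mu$ is a point mass. So $\operatorname{Var}\mu$ is bounded below for large $L$. For a sufficiently small fixed $\delta$, it follows that $\Theta\le c\delta^2/2$.

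The statistic
\[
\frac{L}{n(n-1)}\sum_{i\ne j}1\{y_i=y_j,\ x_i\in E_-,\ x_j\in E_+\}
\]
is unbiased for $\Theta$. Since $\rho_\ell\le B/L$, its variance is $O(L/n^2+1/n)$, which tends to zero. Return $M_0$ exactly when it exceeds $3c\delta^2/4$. \qed

\end{document}
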